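# Factorially many causal structures behind one distribution in binary exclusive-or skew acyclic models

Claude

*Autonomous unpublished manuscript*

## Abstract

Skew noise has been proposed as a binary counterpart of non-Gaussianity that singles out one causal graph. We study how far this is possible in the binary exclusive-or skew acyclic model (BExSAM). For specially tuned noise rates, we construct one distribution on $d$ variables that is generated by at least $k!/2^{k-1}$ BExSAMs with distinct graphs, where $k=\lceil d/2\rceil$. The largest equivalence class therefore has size $2^{\Theta(d\log d)}$, as it does with no assumption on the noise. We also prove an upper bound $d!/(d-t)!$, where $t$ counts certain ties among the noise rates. It is attained up to a factor $2^{O(d)}$ whenever $t<d/2$. A second construction, also with tuned rates, gives two equivalent BExSAMs with opposite edges on all but $O(\log^2 d)$ pairs of variables. Hence the worst-case error of every causal ordering method is asymptotically at least that of a random order.

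## 1 INTRODUCTION

Conditional independence usually leaves several directed acyclic graphs (DAGs) compatible with an observed distribution (Spirtes et al., 2000). In the worst case, each of the $d!$ orders of the variables gives a different one. For continuous data, restrictions such as linearity with non-Gaussian noise remove this ambiguity (Shimizu et al., 2006).

Inazumi et al. (2011) introduced the BExSAM to do the same for binary data. Each variable is a Boolean function of earlier variables, flipped by an independent biased coin. Their Theorem 1 states that a variable is a sink exactly when its conditional probability given all other variables takes only two complementary values. Removing sinks one at a time would then identify the model.

This criterion can fail, and it does so in their own running example for suitable noise rates (Example 1 below). One may still hope for a weaker guarantee that covers all BExSAMs. Skewness might confine the true graph to a list of moderate size, or it might determine most edge directions. We show that neither guarantee is possible.

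- With tuned noise rates, the list can need $2^{\Theta(d\log d)}$ entries.
- With $t<d/2$ ties among the noise rates (Definition 3), its largest size is $t!$ up to a factor $2^{O(d)}$. Without ties its size is one.
- With tuned noise rates, an almost complete DAG can be almost entirely reversed. The minimax ordering error is $1/2-O((\log d/d)^2)$, even if the distribution is known exactly.

For unrestricted $t$, the constant in the exponent remains open. The largest class has size between $(d!)^{1/2-o(1)}$ and $d!$.

Section 2 reviews earlier work. Section 3 defines the model and gives the upper bounds. Section 4 presents the two constructions, and Section 5 derives their consequences for arbitrary algorithms. The longer proofs are in the appendices.

## 2 RELATED WORK

The closest work is Inazumi et al. (2011) and its extended version (Inazumi et al., 2014), which retains the same sink criterion. Peters et al. (2011a) studied discrete additive noise for two variables. Suzuki et al. (2014) gave exact conditions for reversing a bivariate modular model with an injective function and a prime-power modulus. In the binary case with non-degenerate noise, reversal requires a uniform cause or a uniform noise. Suzuki and Inaoka (2021) studied binary causal ordering under confounding. We know of no earlier published bound on the number of equivalent BExSAMs, apart from the assertion that it is one.

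Peters et al. (2011b) extended bivariate identifiability to many variables under an additional condition on the conditional distributions of the parents. Peters et al. (2014) illustrated the need for such a condition with a continuous example in which conditioning makes an edge reversible. Example 1 is a binary instance of this phenomenon, since conditioning turns a skew variable into a fair coin. It falls outside their condition. Our question is how much ambiguity the phenomenon can produce in one model.

Class sizes are better understood without functional restrictions. An unrestricted positive binary distribution has one representation for each order of the variables; see, for example, Deng and Aragam (2025). Jahn et al. (2025) proved exponential lower bounds on expected sizes of Markov equivalence classes in several random graph models. These results do not transfer to BExSAMs, because a factorization in a new order rarely has constant flip probabilities.

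We use two standard tools: information sets of linear codes (MacWilliams and Sloane, 1977) and the two-point argument for minimax lower bounds.

## 3 PRINCIPLES

### 3.1 BExSAM AND ITS EQUIVALENCE CLASSES

**Definition 1** *A BExSAM on binary variables $x_1,\dots,x_d$ consists of equations*
$$x_i=f_i\oplus e_i\qquad(i=1,\dots,d),$$
*where each $f_i$ is a Boolean function of the variables preceding $x_i$ in some causal order. The noises $e_i$ are independent, and their rates $p_i=p(e_i=1)$ satisfy $0<p_i<1/2$. The graph has an edge $x_j\to x_i$ exactly when $f_i$ depends on $x_j$.*

Rates above $1/2$ are covered by complementing both $f_i$ and $e_i$. We regard two models as equal if they have the same functions and rates. We call any variable without children a *sink*.

**Definition 2** *The weight of $x_i$ is $w_i=\ln((1-p_i)/p_i)>0$. The cost of a configuration $x$ is*
$$H(x)=\sum_i w_i\,e_i(x),\qquad e_i(x)=x_i\oplus f_i(x).$$

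The map $x\mapsto e(x)$ is a bijection, so the model generates the distribution $P(x)\propto\exp(-H(x))$. In particular, two models with the same cost function generate the same distribution.

**Lemma 1** *The distribution $P$ determines the multiset of weights. The distribution and the graph together determine the model.*

*Proof.* Since $\min H=0$, we have $H(x)=\ln(\max P/P(x))$. The values of $H$, counted with multiplicity, are the subset sums of the weights. If the $i$ smallest weights are known and their subset sums are deleted, the least remaining value is the next weight. This proves the first claim. For the second, the probability of $x_i=1$ given its parents is $p_i$ where $f_i=0$, and $1-p_i$ where $f_i=1$. ∎

Thus the number $N(P)$ of BExSAMs generating $P$ is also the number of their graphs.

**Definition 3** *Two positive numbers are tied if their ratio is a quotient of two odd integers. This is an equivalence relation. If the $d$ weights fall into $L$ classes, the number of ties is $t=d-L$.*

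For example, $w$ is tied with $w$ and $3w$, but not with $2w$. By Lemma 1, $t$ depends only on $P$. Let $N(d,t)$ be the maximum of $N(P)$ over BExSAM distributions with $d$ variables and at most $t$ ties. Let $N(d)$ be the maximum with no restriction on ties.

**Example 1** *Take the first three equations of Example 1 in Inazumi et al. (2011),*
$$x_1=e_1,\qquad x_2=x_1\oplus e_2,\qquad x_3=x_1x_2\oplus e_3,$$
*with $p_1=p_2=1/3$ and $p_3=1/5$. The distribution is as follows.*

| $x_1x_2x_3$ | 000 | 001 | 100 | 101 | 010 | 011 | 110 | 111 |
|---|---|---|---|---|---|---|---|---|
| $45P$ | 16 | 4 | 4 | 1 | 8 | 2 | 2 | 8 |

The table is symmetric in $x_1$ and $x_3$, so a BExSAM with the reverse order also generates it. Moreover, $P(x_1=1\mid x_2,x_3)$ is always $1/5$ or $4/5$, although $x_1$ has two children. This contradicts Theorem 1 of that paper. The four cases (t4)–(t7) compared in its proof need not all occur with the same factors $\alpha$ and $\beta$.

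### 3.2 CHARACTERIZATION

A set $D$ of variables is *ancestral* if it contains the parents of its members. The marginal $P_D$ on such a set is generated by the equations of those members.

**Definition 4** *Let $x^j$ denote $x$ with $x_j$ flipped. A variable $x_j\in D$ is an apparent sink of level $c$ in $D$ if $|\ln(P_D(x)/P_D(x^j))|=c$ for every $x$.*

This is the criterion of Inazumi et al. (2011), applied to $P_D$. A variable with no child in an ancestral set $D$ is an apparent sink of level $w_j$ there. The next lemma restricts all other apparent sinks. We write $w_{\min}$ and $w_{\max}$ for the extreme weights.

**Lemma 2** *Let $D$ be ancestral, and let $x_j$ be an apparent sink of level $c$ in $D$. If $x_j$ has a child in $D$, then the following hold.*

1. *$c\ge w_j+w_{\min}$.*
2. *$c$ is not tied with $w_j$.*
3. *Some child of $x_j$ has a weight tied with $w_j$.*

*Proof.* See Appendix 1.

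It follows that a small amount of information about the assignment of weights to variables determines the whole model.

**Theorem 1** *Let $P$ be generated by a BExSAM with $d$ variables and $t$ ties, and let $R=w_{\max}/w_{\min}$. Then*
$$N(P)\le\frac{d!}{(d-t)!}\qquad\text{and}\qquad N(P)\le\lfloor R\rfloor^d .$$

*Proof.* See Appendix 1.

In particular, a model without ties is identifiable among all BExSAMs. The first bound allows each tie to multiply the number of models by about $d$. Disjoint copies of Example 1 give only a factor two per tie. We show next that a factor proportional to $d$ per tie does occur.

## 4 PROPOSED CONSTRUCTIONS

### 4.1 OUTLINE

Both constructions use the following identity for bits $a$ and $b$:
$$a+(a\oplus b)=b+2a(1-b).\tag{1}$$
Suppose the cost accumulated so far contains a term $wa$, and we add a variable of weight $w$ whose noise equals $a\oplus b$. By (1), the two terms combine into a digit $b$ of weight $w$ and a carry of weight $2w$. We repeat this with doubling weights, choosing the functions so that the digits and the final carry do not reveal the causal order.

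Throughout, $\lambda>0$ is an arbitrary unit of weight. Taking $\lambda$ large makes all noise rates as small as desired, so the ambiguity does not come from weak skewness.

### 4.2 FACTORIALLY MANY STRUCTURES

Let $A$ be an invertible $k\times k$ matrix over $\mathrm{GF}(2)$ with rows $a_1,\dots,a_k$. For a nonzero $u\in\{0,1\}^k$, let $m(u)$ be the largest $i$ with $a_i\cdot u=1$. For $y\in\{0,1\}^k$, put
$$G(0,y)=0,\qquad G(u,y)=1-y_{m(u)}\quad(u\neq0).$$
We define a cost on $2k$ variables by
$$H_A(x,y)=\lambda\Big(\sum_{s=1}^k2^{s-1}y_s+2^kG(x,y)\Big).\tag{2}$$
Let $P_A$ be the marginal on $x_1,\dots,x_k,y_1,\dots,y_{k-1}$ of the distribution proportional to $\exp(-H_A)$.

**Definition 5** *An ordering $(j_1,\dots,j_k)$ of the columns of $A$ is admissible if, for every $s=1,\dots,k$, the submatrix with rows $s,\dots,k$ and columns $j_s,\dots,j_k$ is invertible.*

These are the possible pivot sequences when Gaussian elimination processes the rows from the bottom up.

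**Theorem 2** *For every admissible ordering, $P_A$ is generated by a BExSAM with causal order*
$$x_{j_1},\,y_1,\,x_{j_2},\,y_2,\,\dots,\,y_{k-1},\,x_{j_k},$$
*in which $x_{j_s}$ and $y_s$ have weight $2^{s-1}\lambda$. Distinct admissible orderings give distinct graphs.*

*Proof.* See Appendix 2.

**Proposition 1** *For every $k\ge1$, some invertible $k\times k$ matrix over $\mathrm{GF}(2)$ has at least $k!/2^{k-1}$ admissible orderings. If $k$ is a power of two, the explicit matrix with rows*
$$a_{k-i}=\Big(\tbinom{c}{i}\bmod 2\Big)_{c=0,\dots,k-1}\qquad(i=0,\dots,k-1)$$
*is invertible and has at least $k^{k/2}$ admissible orderings.*

*Proof.* See Appendix 2.

For $k=2$, the explicit matrix gives Example 1 with $\lambda=\ln2$. For $k=4$ it gives 16 graphs on 7 variables, and for $k=8$ it gives 4096 graphs on 15 variables.

**Corollary 1** *For integers $0\le t<d/2$,*
$$\frac{(t+1)!}{2^t}\le N(d,t)\le\binom dt\,t!.$$
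*Consequently,*
$$\tfrac12d\log_2d-O(d)\le\log_2N(d)\le d\log_2d.$$

*Proof.* Take $k=t+1$. The models of Theorem 2 have $2t+1$ variables and $t+1$ weight classes, hence $t$ ties. Adding isolated variables of weights $2^k\lambda,2^{k+1}\lambda,\dots$ creates no further tie. Proposition 1 now gives the lower bound, and Theorem 1 gives the upper bound. For the last line, take $t=\lceil d/2\rceil-1$ and use $N(d)\le d!$ from Theorem 1. ∎

### 4.3 REVERSAL OF A DENSE STRUCTURE

The variables $y_s$ keep their positions in Theorem 2, so those models still agree on a constant fraction of the order. Our second construction removes almost all agreement.

**Theorem 3** *For every $d\ge10$, there are two BExSAMs on $d$ variables with the same distribution, and a set $S$ of at most $\lceil\log_2d\rceil+1$ variables, with the following property. Every pair of variables not contained in $S$ is adjacent in both graphs, with opposite directions.*

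*Proof.* See Appendix 3.

The first model has three blocks $x$, $y$ and $z$. The short block $y$ reduces the dependence of the cost on $x$ to a single carry bit. The block $z$ then uses (1) to make the total cost symmetric in $x$ and $z$.

## 5 CONSEQUENCES FOR ALGORITHMS

Inazumi et al. (2011) measure accuracy by two error rates, which we normalize as follows. The ordering error $ER_o$ is the number of true edges pointing backward in the estimated order, divided by $\binom d2$. The structure error $ER_s$ is the number of wrong off-diagonal entries in the estimated adjacency matrix, divided by $d(d-1)$.

On every model, a uniformly random order has expected $ER_o\le1/2$, and the empty graph has $ER_s\le1/2$. These two estimators, which ignore the data, are asymptotically minimax.

**Corollary 2** *Let $d\ge10$, $k=\lceil d/2\rceil$ and $r=\lceil\log_2d\rceil+1$. Consider any possibly randomized algorithm that receives observational samples, or the exact distribution, of a BExSAM on $d$ variables.*

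1. *On some BExSAM, it returns the true graph with probability at most $2^{k-1}/k!$.*
2. *On some BExSAM, its expected $ER_o$ is at least*
$$\frac12-\frac{r(r-1)}{2d(d-1)}.$$
*The same statement holds for $ER_s$.*

*Proof.* The output has the same law under all models that generate one distribution. The first claim therefore follows from Corollary 1.

For the second, use the two models of Theorem 3. They have opposite edges on at least $\binom d2-\binom r2$ pairs. On each such pair, any order contradicts exactly one model. Both corresponding entries of any adjacency matrix are also wrong for exactly one model. For either error rate, the errors under the two models thus sum to at least $1-r(r-1)/(d(d-1))$. One of the two expectations is at least half of this. ∎

## 6 DISCUSSION

Ties occur on a set of noise rates of measure zero, so Theorem 1 shows that BExSAMs are generically identifiable. Excluding ties does not, however, improve the worst case at any finite sample size. Fix an algorithm, a sample size and the Boolean functions. The success probability and the expected errors are then polynomials in the noise rates. For every $\varepsilon>0$, each bound of Corollary 2 consequently holds within $\varepsilon$ on an open set of rates, almost all of which give identifiable models.

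Our constructions use a weight ratio $R$ that is exponential in $d$. Some growth is necessary for the factorial count: by Theorem 1, a class of size $2^{\Omega(d\log d)}$ requires $R\ge d^{\Omega(1)}$. We do not know whether a polynomial ratio suffices. With only $k$ fixed noise rates, disjoint copies of $P_A$ still give $(k!/2^{k-1})^{\lfloor d/(2k-1)\rfloor}$ graphs. The base of this exponential in $d$ is unbounded as $k$ grows.

The gap between $(d!)^{1/2-o(1)}$ and $d!$ also remains. Theorem 1 shows that an exponent above $1/2$ would require $(1/2+\Omega(1))d$ ties.

## 7 CONCLUSION

We determined the size of the largest equivalence class of BExSAMs up to a constant factor in the exponent. When there are fewer than $d/2$ ties, we determined it up to a factor $2^{O(d)}$. We also showed that the minimax ordering and structure errors tend to $1/2$. Skewness identifies the causal structure for generic noise rates, but a useful guarantee that holds uniformly over a class of BExSAMs needs further assumptions.

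## Appendix 1

**Proof of Lemma 2**

Let $D_0$ consist of $x_j$ and its ancestors. Add the other members of $D$ one at a time in a causal order, obtaining ancestral sets $D_0\subset D_1\subset\dots\subset D_m=D$. Let $H_s$ be the cost of the model on $D_s$, and put
$$\Delta_s(x)=H_s(x^j)-H_s(x).$$
Then $|\Delta_0|=w_j$ and $|\Delta_m|=c$ everywhere.

Let $x_i$ be the variable added at step $s$, and fix a configuration $x$ of $D_{s-1}$. There are two cases.

- If $f_i(x)=f_i(x^j)$, then $\Delta_s=\Delta_{s-1}(x)$ for both values of $x_i$.
- Otherwise, the two values of $x_i$ give $\Delta_{s-1}(x)+w_i$ and $\Delta_{s-1}(x)-w_i$. We call this a *split*.

A split occurs for some $x$ exactly when $x_i$ is a child of $x_j$. In both cases $\Delta_{s-1}(x)$ is the mean of its two successors. Backward induction therefore gives $|\Delta_s|\le c$ for all $s$.

Just before the first child is added, $|\Delta_{s-1}|=w_j$ everywhere. A split at that child produces a value of modulus $w_j+w_i$. This proves claim 1.

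Backward induction also shows that every value of $\Delta_s/c$ is a dyadic rational, that is, an integer divided by a power of two. Hence $w_j/c$ is dyadic, and so is $w_i/c$ for every child $x_i\in D$. Let $v$ denote the 2-adic valuation, with $v(0)=\infty$. Since $0<w_j/c<1$, the number $\nu=v(w_j/c)$ is negative. This proves claim 2.

Suppose claim 3 fails. Then $v(w_i/c)\ne\nu$ for every child $x_i\in D$. Consider a split from $\alpha=\Delta_{s-1}(x)/c$ with $v(\alpha)\le\nu$, and put $\beta=w_i/c$. We show that one of $\alpha\pm\beta$ has valuation at most $\nu$. Otherwise their sum $2\alpha$ and their difference $2\beta$ both have valuation at least $\nu+1$. This forces $v(\alpha)=\nu$ and, since $v(\beta)\neq\nu$, also $v(\beta)>\nu$. But then $v(\alpha+\beta)=\nu$, a contradiction.

Starting from any configuration of $D_0$, we can thus choose the remaining variables so that $v(\Delta_s/c)\le\nu$ at every step. This is impossible, because $\Delta_m/c=\pm1$ has valuation $0$. ∎

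**Proof of Theorem 1**

By Lemma 1, all models of $P$ have the same $L=d-t$ weight classes, with the same sizes $m_1,\dots,m_L$. Fix a causal order for each model. Give the label $\star$ to the last variable of each class, and label every other variable by the class of its weight. The number of possible labelings is
$$\frac{d!}{L!\,\prod_{\kappa}(m_\kappa-1)!}\le\frac{d!}{(d-t)!}.$$
We show that $P$ and the labeling determine the model.

Let $D$ be ancestral. We claim that $x_j\in D$ has no child in $D$ if and only if both of the following hold:

- $x_j$ is an apparent sink in $D$;
- its label is $\star$ or the class of its level.

If $x_j$ has no child in $D$, its level is $w_j$, so both conditions hold. Now let $x_j$ be an apparent sink with a child in $D$. Claim 3 of Lemma 2 gives a later variable in the class of $w_j$, so the label of $x_j$ is that class and not $\star$. By claim 2, it is not the class of the level. This proves the claim.

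Consider two models of $P$ with the same labeling, and a nonempty set $D$ that is ancestral in both. By the claim, they have a common variable $x_j$ with no child in $D$. Its function and rate are determined by its conditional distribution given the rest of $D$, so they agree in the two models. The set $D\setminus\{x_j\}$ is again ancestral in both. Induction from the full set of variables shows that the models are equal.

For the second bound, label $x_j$ by $\lfloor w_j/w_{\min}\rfloor\in\{1,\dots,\lfloor R\rfloor\}$. By claim 1 of Lemma 2, an apparent sink of level $c$ has no child in $D$ exactly when its label equals $\lfloor c/w_{\min}\rfloor$. The same induction applies. ∎

## Appendix 2

**Proof of Theorem 2**

Fix an admissible ordering. For $s=0,\dots,k$, let
$$C_s=\{u\in\{0,1\}^k: a_i\cdot u=0\text{ for all }i>s\}.$$
By admissibility, any values at coordinates $j_1,\dots,j_s$ extend to exactly one element of $C_s$. In coding terms, these coordinates form an information set. Let $u^{(s)}$ be the element of $C_s$ that agrees with $x$ at these coordinates. Then $u^{(0)}=0$ and $u^{(k)}=x$. Put
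$$g_s=G(u^{(s)},y)\quad(s\ge0),\qquad b_s=u^{(s-1)}_{j_s},\quad \sigma_s=x_{j_s}\oplus b_s\quad(s\ge1).$$
Every nonzero $u\in C_s$ has $m(u)\le s$. Hence $g_s$ depends only on $x_{j_1},\dots,x_{j_s}$ and $y_1,\dots,y_s$. Also, $b_s$ depends only on $x_{j_1},\dots,x_{j_{s-1}}$. The equations
$$x_{j_s}=b_s\oplus g_{s-1}\oplus e_s,\qquad y_s=\sigma_s\oplus e'_s\qquad(s=1,\dots,k)$$
therefore define a BExSAM with causal order $x_{j_1},y_1,\dots,x_{j_k},y_k$. We give both variables at step $s$ the weight $2^{s-1}\lambda$.

We next compute $g_s$ from $g_{s-1}$.

- If $\sigma_s=0$, then $u^{(s-1)}$ lies in $C_s$ and agrees with $x$ at $j_1,\dots,j_s$. Thus $u^{(s)}=u^{(s-1)}$ and $g_s=g_{s-1}$.
- If $\sigma_s=1$, then $u^{(s)}$ and $u^{(s-1)}$ are distinct but agree at $j_1,\dots,j_{s-1}$. By uniqueness, $u^{(s)}\notin C_{s-1}$. Thus $m(u^{(s)})=s$ and $g_s=1-y_s$.

In both cases,
$$g_s=g_{s-1}(1-\sigma_s)+\sigma_s(1-y_s).$$
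The noises are $e_s=g_{s-1}\oplus\sigma_s$ and $e'_s=\sigma_s\oplus y_s$. Two applications of (1) give
$$
\begin{aligned}
g_{s-1}+e_s+e'_s&=2g_{s-1}(1-\sigma_s)+\sigma_s+e'_s\\
&=2g_{s-1}(1-\sigma_s)+y_s+2\sigma_s(1-y_s)\\
&=y_s+2g_s.
\end{aligned}
$$
Multiply by $2^{s-1}$ and sum over $s$. The terms in $g_s$ telescope. Since $g_0=0$ and $g_k=G(x,y)$, we obtain
$$\sum_{s=1}^k2^{s-1}(e_s+e'_s)=\sum_{s=1}^k2^{s-1}y_s+2^kG(x,y).$$
The cost of the model is thus (2), whichever admissible ordering was used. Deleting the last variable $y_k$ leaves a BExSAM that generates $P_A$.

Different orderings assign different weights to some $x_j$. The models are therefore distinct, and by Lemma 1 so are their graphs. ∎

**Proof of Proposition 1**

Choose all entries of $A$ independently and uniformly, and fix an ordering. Let $B_s$ be the submatrix in Definition 5, and put $\det B_{k+1}=1$. Expansion along row $s$ gives
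$$\det B_s=A_{s,j_s}\det B_{s+1}+(\text{terms not involving }A_{s,j_s}).$$
The entry $A_{s,j_s}$ does not occur in $B_{s+1},\dots,B_k$. Conditional on these being invertible, $B_s$ is therefore invertible with probability $1/2$. The ordering is admissible with probability $2^{-k}$, so the expected number of admissible orderings is $k!/2^k$. Singular matrices have none, and $A$ is invertible with probability $\prod_{i=1}^k(1-2^{-i})\le1/2$. Some invertible matrix thus has at least $k!/2^{k-1}$.

Now let $k$ be a power of two. Call an ordering $c_1,\dots,c_k$ of $\{0,\dots,k-1\}$ *balanced* if, for all $\rho\le k$ and $\ell\ge0$, each residue class modulo $2^\ell$ contains $\lfloor\rho/2^\ell\rfloor$ or $\lceil\rho/2^\ell\rceil$ of its first $\rho$ terms. Vandermonde's formula gives
$$\det\Big[\tbinom{c_b}{i}\Big]_{0\le i<\rho,\ 1\le b\le\rho}=\prod_{1\le a<b\le\rho}\frac{c_b-c_a}{b-a}.$$
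The 2-adic valuation of the product of the numerators is the sum, over $\ell\ge1$, of the number of pairs congruent modulo $2^\ell$. For a balanced ordering, these numbers are the same as for $1,\dots,\rho$. The determinant is therefore odd for every $\rho$. Hence the matrix is invertible, and every balanced ordering, read backward, is admissible.

It remains to count balanced orderings. Take two balanced orderings of length $k/2$, and map them to the even and odd numbers by $c\mapsto2c$ and $c\mapsto2c+1$. For each $i$, put their $i$-th terms in positions $2i-1$ and $2i$, in either order. The first $\rho$ positions contain $\lfloor\rho/2\rfloor$ or $\lceil\rho/2\rceil$ terms from each ordering, so the result is balanced. The number $T(k)$ of balanced orderings thus satisfies $T(1)=1$ and $T(k)\ge2^{k/2}T(k/2)^2$. Induction gives $T(k)\ge k^{k/2}$. ∎

## Appendix 3

**Proof of Theorem 3**

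Choose $r\in\{\lceil\log_2d\rceil,\lceil\log_2d\rceil+1\}$ so that $d-r$ is even, and put $n=(d-r)/2$. Since $d\ge10$, we have $n\ge3$ and $2^r>n$. We build a model $M$ with causal order
$$x_n,\dots,x_1,\ y_1,\dots,y_r,\ z_1,\dots,z_n,$$
and take $S=\{y_1,\dots,y_r\}$. Square brackets denote indicators.

*The block $x$.* Let
$$x_i=(x_{i+1}\vee\dots\vee x_n)\oplus e_i$$
with weight $\lambda$, where the empty disjunction is $0$. The cost of this block is $\lambda h(x)$, where $h(x)=\sum_ie_i(x)\in\{0,\dots,n\}$. Note that $h(x)=0$ only for $x=0$.

*The block $y$.* Put $h_0=h(x)$. For $\ell=1,\dots,r$, let
$$y_\ell=(h_{\ell-1}\bmod2)\oplus e'_\ell,\qquad h_\ell=\lceil(h_{\ell-1}-y_\ell)/2\rceil,$$
where $y_\ell$ has weight $2^{\ell-1}\lambda$. The noise $e'_\ell$ is the parity of $h_{\ell-1}-y_\ell$, so
$$h_{\ell-1}+e'_\ell=y_\ell+2h_\ell.\tag{3}$$
Put $Y_\ell=\sum_{i\le\ell}2^{i-1}y_i$ and $Y=Y_r$. Induction gives $h_\ell=\lceil(h(x)-Y_\ell)/2^\ell\rceil$. Since $|h(x)-Y|<2^r$, we get $h_r=[h(x)>Y]$.

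*The block $z$.* Put $g_0=h_r$. For $i=1,\dots,n$, let
$$z_i=x_i\oplus g_{i-1}\oplus e''_i,\qquad g_i=g_{i-1}\,[x_i=z_i],$$
where $z_i$ has weight $2^{r+i-1}\lambda$. By (1),
$$g_{i-1}+e''_i=(x_i\oplus z_i)+2g_i.\tag{4}$$

*Symmetry.* Multiply (3) by $2^{\ell-1}$ and (4) by $2^{r+i-1}$, and add all these equations. The cost of $M$ satisfies
$$\frac{H}{\lambda}=Y+\sum_{i=1}^n2^{r+i-1}(x_i\oplus z_i)+2^{r+n}\,[x=z]\,[h(x)>Y].$$
The last term vanishes unless $x=z$, so $H$ is symmetric in $x$ and $z$. Exchanging the names $x_i$ and $z_i$ for all $i$ therefore gives a model $M'$ with the same distribution. Its causal order is
$$z_n,\dots,z_1,\ y_1,\dots,y_r,\ x_1,\dots,x_n.$$
Every pair not contained in $S$ is ordered oppositely in the two models. It remains to show that all these pairs are adjacent in $M$, and hence also in $M'$.

*Edges into $x_i$.* The disjunction depends on each of $x_{i+1},\dots,x_n$.

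*Edges into $y_\ell$.* For each $j$, there is a configuration at which flipping $x_j$ changes $h$ by exactly one.

- If $j<n$, take $x_n=1$. Only $e_j$ changes.
- If $j=n$, take $x_{n-1}=0$ and $x_{n-2}=1$. Raising $x_n$ from $0$ to $1$ raises $e_n$ and $e_{n-1}$, lowers $e_{n-2}$, and changes no other $e_i$.

Let the two values of $h$ be $q$ and $q+1$. Choose $y_1,\dots,y_{\ell-1}$ so that $Y_{\ell-1}\equiv q\pmod{2^{\ell-1}}$. The two values of $h_{\ell-1}$ then differ by one, so $x_j$ is a parent of $y_\ell$.

*Edges into $z_i$.* The function of $z_i$ is
$$x_i\oplus[\,h(x)>Y\text{ and }z_j=x_j\text{ for all }j<i\,].$$
It depends on every earlier variable, as follows.

- If $Y=2^r-1$, the indicator vanishes and the function equals $x_i$.
- For $j\ne i$, take $Y=0$ and let $z$ be the $j$-th unit vector. Changing $x$ from $0$ to that vector changes the function.
- For $j<i$, take $Y=0$ and $z=x\neq0$. Flipping $z_j$ changes the function.
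- Take $z=x=(1,0,\dots,0)$, so that $h(x)=1$. Changing $Y$ from $0$ to $2^{\ell-1}$ flips only $y_\ell$ and changes the function.

All pairs not contained in $S$ are thus adjacent in both graphs, with opposite directions. ∎
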